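\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\HP}{\textsc{HiddenPermutation}}
\newcommand{\LO}{\textsc{LeadingOnes}}
\newcommand{\Shrink}{\mathtt{Shrink}}

\begin{document}

\title{A Short Proof of the Query Complexity Bounds\\ for a Permutation-Based Variant of Mastermind}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the guessing game known as \HP{} or \LO{}, a player has to find a string $z\in\{0,1\}^n$ and an ordering $\pi$ of its coordinates. A query is a string $x\in\{0,1\}^n$. The answer says for how many steps $x$ agrees with $z$ when both are read in the order $\pi$. Afshani, Agrawal, Doerr, Doerr, Larsen, and Mehlhorn proved that the game takes $\Theta(n\log n)$ queries deterministically and $\Theta(n\log\log n)$ queries with randomization.

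We give a short, self-contained proof of their theorem. The potential function analysis behind the randomized lower bound is replaced by a counting argument. The randomized upper bound is reduced to two nested deterministic loops, run after one random renaming of the coordinates.
\end{abstract}

\section{Introduction}

The easiest way to prove a lower bound on \emph{query complexity} is to count: one compares the information in the secret with the information in an answer. The game considered here, which comes from \emph{black-box optimization}, is a natural example in which this comparison gives the wrong order of magnitude. We show that counting does give the right order if it is applied to short stretches of the secret, at many scales at once.

\subsection{Problem Description and Summary of Main Results}

Write $[n]=\{1,\dots,n\}$. In the \HP{} problem the secret consists of a string $z\in\{0,1\}^n$ and a permutation $\pi$ of $[n]$. A query $x\in\{0,1\}^n$ receives the \emph{score}
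\[
f_{z,\pi}(x)=\max\{\,i\in\{0,\dots,n\} \mid x_{\pi(j)}=z_{\pi(j)}\text{ for all }j\le i\,\},
\]
and the task is to determine $(z,\pi)$. We prove the main theorem of Afshani et al.~\cite{A13,A19} in full:
\begin{compactenum}[\hspace{\parindent}(1)]
\item deterministic strategies need $\Theta(n\log n)$ queries (Section~\ref{sec:det});
\item randomized strategies need $\Theta(n\log\log n)$ queries in expectation (Sections~\ref{sec:upper} and~\ref{sec:lower}).
\end{compactenum}
As in their work, both strategies run in polynomial time.

The main simplification is in the randomized lower bound. The original proof follows the conditional distribution of $\pi$ through the decision tree and bounds, by a long case analysis, the expected change of a doubly logarithmic potential. Our argument runs as follows. While the best score rises by $k$, a strategy necessarily learns $\Omega(k\log k)$ bits about the corresponding $k$ values of $\pi$. An answer that falls $d$ short of the best score can be written with $O(\log(d+2))$ bits, and it says nothing about these values if $d\ge k$. Summing the resulting inequalities over $k=2^{2^j}$, with weights $2^{-j}$, charges each query only a constant and gives the bound.

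For the randomized upper bound we keep the plan of~\cite{A19} and remove most of its machinery. The randomized size reduction in phases becomes a deterministic scan with $2k$ queries. The recursion, the separate random binary search, and the second part for the last $n/\log n$ positions are not needed. The only probabilistic fact used is that the next value of a random permutation is uniform among the unused ones.

\subsection{Origin of the Problem and Related Work}

The functions $f_{z,\pi}$ are the images of the benchmark function \LO{}~\cite{Rud97} under the symmetries of the hypercube. Droste, Jansen, and Wegener~\cite{DJW06} showed that linearly many queries are necessary and sufficient when $\pi$ is known. For unknown $\pi$, binary search gives $O(n\log n)$~\cite{DJK11}. Doerr and Winzen~\cite{DW12} reached $O(n\log n/\log\log n)$ by learning a block of values of $\pi$ in parallel. The tight bounds were announced in~\cite{A13} and proved in full in~\cite{A19}; we know of no other proof of the randomized ones. For restricted classes of algorithms, see the survey~\cite{Doe18} and the information-theoretic lower bound of Doerr and Lengler~\cite{DL18}.

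Several ideas below come from~\cite{A19}. The deterministic proofs were already short, and Section~\ref{sec:det} only condenses them. In Section~\ref{sec:upper}, the disjoint candidate sets, their parallel reduction at repeatedly squared scales, and the move to the next scale after a failure are theirs. So is the insight, which underlies Lemma~\ref{lem:unlikely}, that successive best scores confine values of $\pi$ to disjoint sets.

Three other ingredients of Section~\ref{sec:lower} have familiar sources. Lemma~\ref{lem:records} is the ``free rider'' argument for \LO{}~\cite{DJW02,DJW06}. Lemma~\ref{lem:kraft} is a Kraft inequality with weights modeled on Elias's code for the integers~\cite{Eli75}. Adding up encoding bounds over intervals of many lengths is a known technique in data structure lower bounds; see P\u{a}tra\c{s}cu and Demaine~\cite{PD06}. No result of these papers is assumed.

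\section{Preliminaries}
\label{sec:prelim}

Logarithms are binary, $n\ge 2$, and $f$ stands for $f_{z,\pi}$. For $F\subseteq[n]$, let $x\oplus F$ be the string $x$ with the coordinates in $F$ flipped.

A \emph{deterministic strategy} chooses each query as a function of the earlier scores, and it may stop once only one secret is consistent with them. A \emph{randomized strategy} draws a deterministic one at random. The cost of a strategy is the maximum, over all secrets, of its (expected) number of queries.

We use the following facts, which are immediate from the definition of $f$. Suppose that $f(x)\ge s$.
\begin{compactenum}[\hspace{\parindent}(F1)]
\item If $F$ contains none of $\pi(1),\dots,\pi(s)$, then $f(x\oplus F)\ge s$. Otherwise $f(x\oplus F)=i-1$, where $i$ is the least index with $\pi(i)\in F$.
\item If $s<n$ and $F$ contains none of $\pi(1),\dots,\pi(s)$, then $\pi(s+1)\in F$ if and only if exactly one of $x$ and $x\oplus F$ has score $s$.
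\end{compactenum}
Moreover, no strategy can stop before it has received a score of at least $n-1$, because smaller scores do not change when $z_{\pi(n)}$ is flipped.

\section{Deterministic Complexity}
\label{sec:det}

\begin{theorem}
The least cost $D(n)$ of a deterministic strategy for \HP{} satisfies $D(n)=\Theta(n\log n)$.
\end{theorem}

\begin{proof}
For the \emph{upper bound}, suppose that $\pi(1),\dots,\pi(s)$ and the bits of $z$ at these coordinates are known. Query a string $x$ that has these bits. By (F2), binary search among the other coordinates finds $\pi(s+1)$ with $\lceil\log n\rceil$ more queries, and $f(x)$ tells whether $x$ is correct there. Thus $D(n)\le n(\lceil\log n\rceil+1)$.

For the \emph{lower bound}, let $n\ge3$. An adversary answers the first query $x$ with $1$ and sets $V=[n]$. If a later query agrees with $x$ on at least half of $V$, the adversary answers $1$ and keeps in $V$ only the coordinates of agreement. Otherwise it answers $0$ and keeps only the coordinates of disagreement. After $\lfloor\log n\rfloor$ queries in total, $V$ still has two distinct elements $i,j$. The adversary now discloses that $\pi(1)=i$, $\pi(2)=j$, $z_i=x_i$, and $z_j\ne x_j$. Every secret that begins in this way is consistent with all answers, so the strategy has not stopped. From now on a query either has a known score of $0$ or $1$, or scores $2$ plus its score in the game on the other $n-2$ coordinates. Hence $D(n)\ge\lfloor\log n\rfloor+D(n-2)$, which gives $D(n)=\Omega(n\log n)$.
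\end{proof}

\section{The Randomized Strategy}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
There is a polynomial-time randomized strategy for \HP{} of cost $O(n\log\log n)$.
\end{theorem}

\subsection{A High Level View}

We first rename the coordinates by a uniformly random permutation. From then on $\pi$ is uniformly random, and no further randomness is used. The strategy keeps a string $x$ and \emph{candidate sets} $V_1,V_2,\dots\subseteq[n]$. At the start of step $s$ they satisfy the following invariants:
\begin{compactenum}[\hspace{\parindent}(1)]
\item $V_1,\dots,V_{s-1}$ are pairwise disjoint, and $\pi(i)\in V_i$ for $i<s$;
\item $f(x)\ge s-1$;
\item $\pi(s)\notin V_1\cup\dots\cup V_{s-1}$.
\end{compactenum}
We can then take $V_s$ to be the set of all remaining coordinates, and one of $x$ and $x\oplus V_s$ has score at least $s$. To restore (3), we shrink the candidate sets until $\pi(s+1)$ drops out of their union.

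Call the numbers $2^{2^j}$, $j\ge0$, \emph{scales}. For a scale $k$, the subroutine $\Shrink(k)$ uses $O(k)$ queries to reduce each of the $k$ newest candidate sets to size at most $\lceil n/k^6\rceil$. Algorithm~\ref{alg} calls it in every $k$th step, and also whenever the smaller scales have not restored (3).

\begin{algorithm2e}[ht]
Rename the coordinates uniformly at random and set $x\leftarrow 0^n$\;
\For{$s=1,\dots,n$}{
  $V_s\leftarrow[n]\setminus(V_1\cup\dots\cup V_{s-1})$\;
  \textbf{if} $f(x)<s$ \textbf{then} $x\leftarrow x\oplus V_s$\;\label{line:advance}
  \textbf{if} $s=n$ \textbf{then return} $x,V_1,\dots,V_n$\;
  \For{$k=2,4,16,256,\dots$}{
    $\Shrink(k)$\;
    \textbf{if} $k^2\nmid s$ and $\pi(s+1)\notin V_1\cup\dots\cup V_s$ \textbf{then} leave the inner loop\;
  }
}
\caption{The randomized strategy.}
\label{alg}
\end{algorithm2e}

The exit test of the inner loop takes two queries: apply (F2) with $F=[n]\setminus(V_1\cup\dots\cup V_s)$.

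\subsection{Size Reduction}

\begin{lemma}
\label{lem:split}
Let $V_1,\dots,V_s$ be pairwise disjoint with $\pi(i)\in V_i$, and let a string $x$ with $f(x)\ge s$ be given. Let $I\subseteq[s]$ with $|I|\le k$, and let each $V_i$, $i\in I$, be partitioned into parts $V_i^1,\dots,V_i^k$, possibly empty. Then $2k$ queries suffice to find, for all $i\in I$, the part that contains $\pi(i)$.
\end{lemma}

\begin{proof}
Call $i\in I$ \emph{open} until its part has been found. We keep a counter $p$, initially $1$, such that $\pi(i)\in V_i^p\cup\dots\cup V_i^k$ for all open $i$. While some index is open, query $x\oplus\bigcup_{i\text{ open}}V_i^p$ and apply (F1). If the score is $i-1<s$, then $\pi(i)$ was flipped. By disjointness, $i$ is open and $\pi(i)\in V_i^p$, so we close $i$. If the score is at least $s$, then $\pi(i)\notin V_i^p$ for all open $i$, so we increase $p$. Each of the two cases occurs at most $k$ times.
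\end{proof}

In step $s$, the subroutine $\Shrink(k)$ takes $I=\{i\in[s]\mid s-i<k\}$ and does the following six times. It cuts each $V_i$, $i\in I$, by a fixed rule into $k$ parts of size at most $\lceil|V_i|/k\rceil$, and it replaces $V_i$ by the part that contains $\pi(i)$. This takes at most $12k$ queries. Afterwards $|V_i|\le\lceil n/k^6\rceil$, and hence
\begin{equation}
\label{eq:shrink}
|V_i|-1\le n/k^6\qquad\text{for all }i\in I.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

A call with $k\ge n$ turns all of $V_1,\dots,V_s$ into singletons, and the inner loop then ends. So only the first $\lceil\log\log n\rceil+1$ scales are used. They are at most $n^2$, so the running time is polynomial. The invariants are maintained by (F1), (F2), and the exit test. In step $n$ we have $f(x)=n$ and $n$ disjoint nonempty subsets of $[n]$. Thus $x=z$ and $V_i=\{\pi(i)\}$ for all $i$.

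Say that a call of $\Shrink(k)$ in step $s$ \emph{fails} if $\pi(s+1)\in V_1\cup\dots\cup V_s$ after it. Lemma~\ref{lem:fail} below shows that at most $3n/k^2$ calls of $\Shrink(k)$ fail in expectation. Now $\Shrink(k^2)$ is called in step $s$ only if $k^2$ divides $s$ or $\Shrink(k)$ has just failed, and $\Shrink(2)$ is called $n-1$ times. Hence, for every scale $k$, the expected number of calls of $\Shrink(k)$ is at most $4n/k$. A call and its exit test take at most $12k+2\le13k$ queries, so each scale costs at most $52n$ queries in expectation. Adding the one query per step outside the inner loop, the cost is at most $n+52n(\lceil\log\log n\rceil+1)$. \qed

\subsection{Failures}

\begin{lemma}
\label{lem:fail}
For every scale $k$, the expected number of failing calls of $\Shrink(k)$ is at most $3n/k^2$.
\end{lemma}

\begin{proof}
Consider the moment after a call of $\Shrink(k)$ in step $s$, and call $s-i$ the \emph{age} of $V_i$. Each scale divides the next, so for every scale $\ell$, $\Shrink(\ell)$ was called in every earlier step divisible by $\ell$. If $V_i$ has age at least $\ell$, one of the steps $i,\dots,i+\ell-1$ was such a step, and \eqref{eq:shrink} gives $|V_i|-1\le n/\ell^6$. Also, the current call gives $|V_i|-1\le n/k^6$ for the sets of age less than $k$. Grouping the ages into the ranges $[0,k^2)$ and $[\ell,\ell^2)$ for scales $\ell>k$, we obtain
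\begin{equation}
\label{eq:excess}
\sum_{i\le s}(|V_i|-1)\le\sum_{\text{scales }\ell\ge k}\ell^2\cdot\frac{n}{\ell^6}\le\frac{2n}{k^4}.
\end{equation}

Now condition on $\pi(1),\dots,\pi(s)$. Whatever $z$ is, these values determine the outcomes of all exit tests before step $s$, and they determine which part is kept in any cut of $V_1,\dots,V_s$. So all runs that have these values and call $\Shrink(k)$ in step $s$ end that call with the same sets $V_1,\dots,V_s$. The call can fail only if $\pi(s+1)$ lies in the fixed set $\bigcup_{i\le s}(V_i\setminus\{\pi(i)\})$. Since $\pi(s+1)$ is uniform over $n-s$ coordinates, \eqref{eq:excess} bounds the probability of this by $2n/(k^4(n-s))$. This is at most $2/k^2$ if $n-s\ge n/k^2$, and there are at most $n/k^2$ other steps $s<n$. Summing over $s$ proves the lemma.
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
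Every randomized strategy for \HP{} has cost at least $n(\log\log n-4)/48$.
\end{theorem}

\paragraph{Hard Distribution.}
Let $(z,\pi)$ be uniform over all secrets. By averaging over the random choices of the strategy (the easy direction of Yao's principle~\cite{Yao77}), it suffices to bound $\E[T]$ from below, where $T$ is the number of queries of a fixed deterministic strategy. We use only that the strategy eventually receives a score of at least $n-1$. So the bound also holds for the optimization task of querying $z$.

\paragraph{Records, Lags, and Windows.}
Let $s_t$ be the score of query $t$, and let $m_t=\max\{s_1,\dots,s_t\}$. The values taken by $m_1,\dots,m_T$ are the \emph{records}. The \emph{lag} of query $t$ is
\[
d_t=m_t-s_t+1\ge1.
\]
A \emph{window} of length $k$ is a set of integers $W=\{a,\dots,b-1\}$ with $a\ge0$ and $b=a+k\le n-1$. Query $t$ is \emph{local} to $W$ if both $s_t$ and $m_t$ lie in $W$. In that case $d_t\le k$.

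\subsection{The Cost of Crossing a Window}

The theorem will follow by summing the next inequality over windows.

\begin{lemma}
\label{lem:window}
For every window $W$ of length $k$,
\[
\E\Big[\sum_{t\text{ local to }W}\log(2d_t)\Big]\ge\frac k4\,(\log k-5).
\]
\end{lemma}

Fix $W=\{a,\dots,b-1\}$. The \emph{history} is the sequence $h$ of scores received before the first score of at least $b$. Since the strategy is deterministic, $h$ determines all queries up to and including the one that first scores at least $b$. It also determines the number $r=r(h)$ of records in $W$, and the \emph{weight}
\[
w=w(h)=\prod_{t\text{ local to }W}(2d_t)^{-2}.
\]
The \emph{prefix} of the secret is $P=(\pi(j),z_{\pi(j)})_{j\le a}$. We show that there are many records, that a history with many records is unlikely, and that the histories have small total weight.

\begin{lemma}
\label{lem:records}
$\E[r]=k/2$.
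\end{lemma}

\begin{proof}
Let $v\in W$, and let $x$ be the first query with score at least $v$. Then $v$ is a record if and only if $x_{\pi(v+1)}\ne z_{\pi(v+1)}$. Flipping $z_{\pi(v+1)}$ does not change the function $\min\{f,v\}$, so it does not change $x$. This pairs up the secrets so that $v$ is a record for exactly one secret of each pair.
\end{proof}

\begin{lemma}
\label{lem:unlikely}
For every prefix $P$ and history $h$, we have $\Pr[h\mid P]\le 1/r(h)!$.
\end{lemma}

\begin{proof}
Let $v_1<\dots<v_r$ be the records of $h$ in $W$. Let $y^i$ be the first query with score $v_i$, and let $y^{r+1}$ be the first query with score at least $b$. All of these are determined by $h$. Group the secrets with prefix $P$ into classes of size $r!$ by permuting the values $\pi(v_1+1),\dots,\pi(v_r+1)$, keeping $z$ and the rest of $\pi$ fixed. This preserves $P$ because $v_1+1>a$.

For a secret with history $h$, the coordinate $c=\pi(v_i+1)$ is wrong in $y^i$ and correct in $y^{i+1},\dots,y^{r+1}$. So $i$ can be recovered from $c$ and $h$: it is the largest index with $y^i_c\ne y^{r+1}_c$. Hence each class contains at most one secret with history $h$.
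\end{proof}

\begin{lemma}
\label{lem:kraft}
For every prefix $P$, the histories that can occur with $P$ have total weight at most $2^k$.
\end{lemma}

\begin{proof}
For $v\in W$, let $L_v$ be the list, in order of time, of the lags of the local queries with $m_t=v$. We claim that $P$ and the $k$ lists $L_v$ determine $h$. Since $m_t$ is nondecreasing and $s_t=m_t+1-d_t$, the lists give the scores of all local queries in order of time. Now simulate the strategy. For each query, $P$ tells whether the score is below $a$, and if so, what it is. Otherwise the query is the next local one and we know its score, unless the local scores are used up. In that case it is the first query with score at least $b$, and $h$ is complete. This proves the claim.

As $\sum_{d\ge1}(2d)^{-2}\le 1/2$, the sum of $\prod_{d\in L}(2d)^{-2}$ over all finite lists $L$ of positive integers is at most $1+\frac12+\frac14+\dots=2$. So the total weight of all $k$-tuples of lists is at most $2^k$.
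\end{proof}

\subsection{Proof of Lemma~\ref{lem:window}}

By Lemmas~\ref{lem:unlikely} and~\ref{lem:kraft}, every prefix $P$ satisfies
\[
\E[\,r!\,w\mid P\,]=\sum_h\Pr[h\mid P]\;r(h)!\;w(h)\le2^k.
\]
So $\E[r!\,w]\le2^k$, and concavity of the logarithm gives $\E[\log r!]+\E[\log w]\le k$. From $e^k\ge k^r/r!$ we get $\log r!\ge r\log k-k\log e$. With Lemma~\ref{lem:records} and $\log e<3/2$, we conclude that
\[
2\,\E\Big[\sum_{t\text{ local to }W}\log(2d_t)\Big]=-\E[\log w]\ge\E[\log r!]-k\ge\frac k2\log k-\frac52k .
\]
Dividing by $2$ proves the lemma. \qed

\subsection{Concluding the Proof of Theorem~\ref{thm:lower}}

Let $j$ be an integer with $4\le j<\log\log n$, and let $k=2^{2^j}$. Then $k<n$ and $\log k-5\ge2^j/2$. There are $\lfloor(n-1)/k\rfloor\ge n/(2k)$ pairwise disjoint windows of length $k$. A query is local to at most one of them, and only if $\log d_t\le2^j$. Summing Lemma~\ref{lem:window} over these windows and dividing by $2^j$ gives
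\begin{equation}
\label{eq:scale}
\E\Big[\sum_{t:\ \log d_t\le2^j}\frac{1+\log d_t}{2^j}\Big]\ge\frac n{16}.
\end{equation}
Now add \eqref{eq:scale} over all such $j$, of which there are at least $\log\log n-4$. The terms that belong to one query form a geometric series with ratio $1/2$ and first term at most $1+1/16$, so their sum is less than $3$. Therefore
\[
3\,\E[T]\ge\frac n{16}\,(\log\log n-4),
\]
and Theorem~\ref{thm:lower} follows. \qed

\end{document}
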